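\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\HH}{\mathscr{H}_r}
\newcommand{\LL}{\mathscr{L}_2}
\newcommand{\ZZ}{\mathscr{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\K}{\mathrm{K}}
\newcommand{\J}{\mathrm{J}}

\title{\Large\textbf{A Mercer Criterion and Closed-Form Expansions for Translation-Invariant Kernels in Every Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Tronarp and Karvonen expand a translation-invariant kernel by convolving a basis of $\LL(\R)$ with a square root of the kernel. For regular bases on $\R^d$ we give a necessary and sufficient condition for this construction to be a Mercer expansion. The condition does not involve the unknown weight, and it yields both the weight and the eigenvalues. We obtain (i) closed-form orthonormal expansions of Matérn kernels of every order $\alpha>0$ in every dimension, with exact truncation asymptotics, which are Mercer precisely when $\alpha<d/2$; (ii) explicit Mercer expansions of the Cauchy kernel, and a negative answer to the question whether its rational basis has an orthogonality weight; and (iii) characterisations of Matérn and Gaussian kernels by their Mercer bases.
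\end{abstract}

\section{Introduction}

Let $r(x,y)=\Phi(x-y)$ be a real continuous positive-definite kernel on $\R^d$, and let $\HH$ be its reproducing kernel Hilbert space (RKHS), with inner product $\ip{\cdot}{\cdot}_r$. Every orthonormal basis $\{\psi_m\}_{m\in I}$ of $\HH$ gives a pointwise expansion
\begin{equation}\label{eq:expansion}
r(x,y)=\sum_{m\in I}\psi_m^*(x)\psi_m(y).
\end{equation}
Truncating it gives a low-rank approximation of the kernel and of the associated Gaussian field. One would like the $\psi_m$ to have a closed form. One would also like them to be orthogonal in a weighted $\LL$ space, since \eqref{eq:expansion} is then the spectral decomposition of an integral operator, that is, a Mercer expansion.

For the Gaussian kernel both properties have long been available~\cite{Zhu}, and they continue to be exploited~\cite{Ebner,Shibata}. Tronarp and Karvonen~\cite[Theorem~1.1]{TK} construct bases of $\HH$ on the real line from bases of $\LL(\R)$. They find closed forms for the Cauchy kernel and for Matérn kernels of half-integer order. Their theorem does not say when the result is Mercer. They ask for a weight that makes their Cauchy basis orthogonal, and suggest studying the symmetric square root for Matérn kernels. Related constructions are the Sobolev-orthogonal systems on the line of Iserles and Webb~\cite{IW}, and the Matérn wavelets of~\cite{BCM}, which exist in any dimension but are computed numerically. We know of no earlier closed-form orthonormal expansion that covers Matérn kernels of arbitrary order or dimension.

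We strengthen the theorem of~\cite{TK} in two ways. Theorem~\ref{thm:main} decides whether a regular basis is Mercer and computes the weight. Theorem~\ref{thm:rigid} recovers the kernel from the $\LL$ basis and the eigenvalues, with no smoothness assumption on the spectral density. We then find one basis of $\LL(\R^d)$ that expands all Matérn kernels in closed form, and determine all kernels for which it gives a Mercer expansion.

Several ingredients are not ours. Part~(a) of Theorem~\ref{thm:main} is the routine extension of~\cite[Theorem~1.1]{TK} to $\R^d$. Part~(b) is modelled on Favard's theorem for orthogonal polynomials~\cite{Favard}. Stereographic projection of the frequency variable is due to Fock~\cite{Fock}. The Gamma quotients that occur as Matérn eigenvalues are the eigenvalues of Riesz kernels on the sphere~\cite{Beckner}, and deriving them from a first-order recursion is the method of~\cite{BOO}. The Matérn basis functions and their weighted orthogonality occur in representation theory, in the $\LL$ models of the complementary and discrete series of $O(1,d+1)$~\cite{VG,MO}. Up to normalisation and a power of $|x|$, their radial factors are the functions $\Lambda_{2,j}^{\mu,\nu}$ of~\cite{HKMM}. Our contribution in this example is their role as Matérn bases, the characterisation in Theorem~\ref{thm:matern}, and the truncation analysis. Our proofs use no representation theory.

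\subsection{Construction of orthonormal and Mercer bases}

We use the Fourier transform $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}\dd x$. For functions of $\omega$ we write $\ip uv=(2\pi)^{-d}\int u^*v\dd\omega$, with norm $\|\cdot\|$. Throughout, $\Phi$ is the inverse Fourier transform of an even integrable function $\hat\Phi$ that is positive almost everywhere. We do not require $\Phi$ to be integrable.

We call \eqref{eq:expansion} \emph{Mercer} for a positive Borel measure $\nu$ if the $\psi_m$ are orthogonal in $\LL(\nu)$ and the \emph{eigenvalues} $\mu_m=\int|\psi_m|^2\dd\nu$ are positive and bounded. In that case
\begin{equation}\label{eq:B}
\int f^*g\dd\nu=B(f,g):=\sum_{m\in I}\mu_m\ip f{\psi_m}_r\ip{\psi_m}g_r\qquad\text{for all }f,g\in\HH.
\end{equation}
Indeed, the partial sums of the basis expansion of $f$ are Cauchy in $\LL(\nu)$ and converge to $f$ pointwise. Taking $f=r(\cdot,x)$ and $g=\psi_m$ gives the eigenvalue equation $\int r(x,y)\psi_m(y)\dd\nu(y)=\mu_m\psi_m(x)$.

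Let $\ZZ=\{f:\hat f\in C_c^\infty(\R^d)\}$. We call the basis $\{\psi_m\}$ \emph{regular} if
\begin{itemize}
\item $1/\hat\Phi$ is locally integrable and $x_j\psi_m\in\HH$ for all $m$ and $j=1,\dots,d$;
\item for each $f\in\ZZ$ there are finite linear combinations $f_k$ of the $\psi_m$ such that $f_k\to f$ and $x_jf_k\to x_jf$ in $\HH$ for all $j$.
\end{itemize}

\begin{theorem}[Construction of orthonormal and Mercer bases]\label{thm:main}
Let $\{\varphi_m\}_{m\in I}$ be an orthonormal basis of $\LL(\R^d)$, let $|\hat h|^2=\hat\Phi$, and put $\psi_m=h*\varphi_m$.
\begin{enumerate}
\item[(a)] The $\psi_m$ are an orthonormal basis of $\HH$, and \eqref{eq:expansion} holds for all $x,y\in\R^d$.
\item[(b)] Suppose that this basis is regular, and let
\[
A^j_{mm'}=\ip{\psi_m}{x_j\psi_{m'}}_r=i\,\big\langle\hat\varphi_m,\hat h^{-1}\partial_j(\hat h\hat\varphi_{m'})\big\rangle .
\]
Let $(\mu_m)$ be positive and bounded. The expansion is Mercer with eigenvalues $\mu_m$ for some measure $\nu$ if and only if
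\begin{equation}\label{eq:criterion}
\mu_mA^j_{mm'}=\mu_{m'}(A^j_{m'm})^*\qquad\text{for all }m,m'\in I\text{ and }j=1,\dots,d.
\end{equation}
\item[(c)] In that case $\nu$ is unique and tempered, and it is determined by the distributional identities
\begin{equation}\label{eq:weight}
\widehat{\psi_m\nu}=\mu_m\hat\psi_m/\hat\Phi .
\end{equation}
The functions $\mu_m^{-1/2}\psi_m$ are an orthonormal basis of $\LL(\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Consider the functions $f$ with $\hat f/\hat h\in\LL$, equipped with the inner product $\ip{\hat f/\hat h}{\hat g/\hat h}$. Each such $\hat f$ is integrable, so this is a Hilbert space of bounded continuous functions. It contains $r(\cdot,y)$, whose transform is $e^{-i\omega\cdot y}\hat\Phi$, and Fourier inversion gives the reproducing property. It is therefore $\HH$, and $\varphi\mapsto h*\varphi$ is unitary from $\LL(\R^d)$ onto $\HH$. Expanding $r(\cdot,x)$ in the basis gives \eqref{eq:expansion}.

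(b) Equation \eqref{eq:criterion} says that $B(\psi_m,x_j\psi_{m'})=B(x_j\psi_m,\psi_{m'})$. It is necessary by \eqref{eq:B}.

Conversely, assume \eqref{eq:criterion}. The form $B$ is bounded on $\HH$, so regularity gives $B(f,x_jg)=B(x_jf,g)$ for $f,g\in\ZZ$. For $\eta\in\R^d$ put $f_\eta=e^{i\eta\cdot x}f\in\ZZ$, so that $\hat f_\eta=\hat f(\cdot-\eta)$. As $1/\hat\Phi$ is locally integrable, $\eta\mapsto f_\eta$ is differentiable in $\HH$, and
\[
\frac{\partial}{\partial\eta_j}B(f_\eta,g_\eta)=-iB(x_jf_\eta,g_\eta)+iB(f_\eta,x_jg_\eta)=0.
\]
Thus $(\hat f,\hat g)\mapsto B(f,g)$ is a continuous, positive-semidefinite, translation-invariant Hermitian form on $C_c^\infty(\R^d)$. The Bochner--Schwartz theorem for forms~\cite[Chapter~II, \S3]{GV} states that every such form equals $\int f^*g\dd\nu$ for a tempered positive measure $\nu$. The space $\ZZ$ is dense in $\HH$. A sequence in $\ZZ$ that converges in $\HH$ is Cauchy in $\LL(\nu)$ and converges pointwise. Hence \eqref{eq:B} holds on all of $\HH$, and the expansion is Mercer with eigenvalues $\mu_m$.

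(c) Let $\nu$ be any measure satisfying \eqref{eq:B}. The translates $r(\cdot,y)$ have equal norms and exceed $\Phi(0)/2$ on balls of a fixed radius. These balls therefore have uniformly bounded measure, so $\nu$ is tempered. Taking $f\in\ZZ$ and $g=\psi_m$ in \eqref{eq:B} gives \eqref{eq:weight}. This determines each $\psi_m\nu$, and hence $\nu$, because $\sum_m|\psi_m(x)|^2=\Phi(0)>0$. Finally, if $u\in\LL(\nu)$ is orthogonal to every $\psi_m$, then it is orthogonal to $\ZZ$. The tempered distribution $u\nu$ then has zero Fourier transform, so $u=0$.
\end{proof}

Each non-zero off-diagonal entry of $A^j$ fixes a ratio of two eigenvalues. When the matrices are banded, \eqref{eq:criterion} is a recursion, and no integral equation has to be solved.

\subsection{On the kernels for which a basis is Mercer}

We now fix $\{\varphi_m\}$ and ask which kernels it serves. For the symmetric square root, the Mercer property itself forces the spectral density to be weakly differentiable.

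\begin{theorem}[Recovery of the kernel]\label{thm:rigid}
Let $\hat h=\hat\Phi^{1/2}$. Suppose that, for one index $0\in I$, the function $\hat\varphi_0$ is everywhere positive and continuously differentiable, with square-integrable gradient. If the expansion in Theorem~\ref{thm:main}(a) is Mercer with eigenvalues $\mu_m$, then $\log\hat h$ has weak derivatives $\beta_j=\partial_j\log\hat h$, and
\begin{equation}\label{eq:rigid}
\beta_j\hat\varphi_0=\sum_{m\in I}\frac{\mu_0-\mu_m}{\mu_0+\mu_m}\ip{\hat\varphi_m}{\partial_j\hat\varphi_0}\,\hat\varphi_m\qquad\text{in }\LL(\R^d).
\end{equation}
In particular, if $\partial_j\hat\varphi_0$ is a multiple of a single $\hat\varphi_m$, then $\beta_j=\lambda_j\,\partial_j\log\hat\varphi_0$ for a constant $\lambda_j\in(-1,1)$.
\end{theorem}

\begin{proof}
Write $v=\hat\varphi_0$. Fix $\eta\in\R^d$, and put $v_\eta=v(\cdot-\eta)$ and $\rho=\hat h(\cdot-\eta)/\hat h$. Define $f_k$ by $\hat f_k=\hat\psi_0\mathbf 1_{\{\rho(\cdot+\eta)\le k\}}$. Then $f_k\to\psi_0$ in $\HH$. Moreover $e^{i\eta\cdot x}f_k\in\HH$, since its transform is $\hat h\rho v_\eta\mathbf 1_{\{\rho\le k\}}$. By \eqref{eq:B},
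\[
\mu_0\ip v{\rho v_\eta\mathbf 1_{\{\rho\le k\}}}=\int\psi_0^*e^{i\eta\cdot x}f_k\dd\nu\le\|\psi_0\|_{\LL(\nu)}\|f_k\|_{\LL(\nu)}\longrightarrow\mu_0 .
\]
Monotone convergence gives $(2\pi)^{-d}\int\rho\,vv_\eta\dd\omega\le1$. Replacing $\eta$ by $-\eta$ and translating gives the same bound with $1/\rho$ in place of $\rho$. Since $(\log\rho)^2\le\rho+1/\rho-2$,
\[
(2\pi)^{-d}\int\big(\log\hat h(\omega-\eta)-\log\hat h(\omega)\big)^2\,vv_\eta\dd\omega\le2-2\ip v{v_\eta}=\|v-v_\eta\|^2\le|\eta|^2\|\nabla v\|^2 .
\]
The function $v$ is bounded below on compact sets. Integrating over $\eta$ in a ball and using Fubini's theorem shows that $\log\hat h$ is locally square-integrable. The same inequality bounds its difference quotients locally in $\LL$, so $\beta_j$ exists and is locally square-integrable. The chain rule for $\min(\hat h,k)$ and dominated convergence then give $\partial_j\hat h=\hat h\beta_j$.

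It follows that $x_j\psi_0\in\HH$, with transform $i\hat h(\partial_j+\beta_j)v$. Likewise, if $\hat f=\hat hu$ with $u\in C_c^\infty(\R^d)$, then $x_jf\in\HH$, with transform $i\hat h(\partial_j+\beta_j)u$. Let $\mathcal M$ be the bounded operator with $\mathcal M\hat\varphi_m=\mu_m\hat\varphi_m$. By \eqref{eq:B} we have $B(f,x_j\psi_0)=B(x_jf,\psi_0)$. After an integration by parts this reads
\[
\ip u{\mathcal M(\partial_j+\beta_j)v}=\mu_0\ip u{(\partial_j-\beta_j)v}.
\]
As $u$ is arbitrary, $(\mu_0+\mathcal M)(\beta_jv)=(\mu_0-\mathcal M)\partial_jv$, which is \eqref{eq:rigid}.
\end{proof}

\section{Summary of expansions}\label{sec:summary}

We collect the formulas here. Other length-scales follow by dilation.

\subsection{Matérn kernels}

For $\alpha>0$ and $d\ge1$ let
\[
r_\alpha(x,y)=\frac{2^{1-\alpha}}{\Gamma(\alpha)}|x-y|^\alpha\K_\alpha(|x-y|),\qquad s=\alpha+\frac d2,\qquad c=\frac{(2\pi)^{d/2}\Gamma(s)}{2^\alpha\Gamma(\alpha)},
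\]
where $\K_\alpha$ is the modified Bessel function of the second kind. Let $\{P_{\ell,k}\}_k$ be a basis of the real homogeneous harmonic polynomials of degree $\ell$ on $\R^d$, orthonormal for surface measure on $\Sp^{d-1}$. We take $P_{0,1}>0$ and $P_{1,j}$ proportional to $x_j$. For $d=1$ the only such polynomials are $1/\sqrt2$ and $x/\sqrt2$. With $(a)_p$ the rising factorial, put
\[
g_{n,\ell,p}=C_{n,\ell}\frac{(\ell-n)_p\,(n+\ell+d-1)_p}{2^p\,p!\,(\ell+d/2)_p},\qquad
C_{n,\ell}=\bigg(\frac{(2n+d-1)\,\Gamma(n+\ell+d-1)}{2^{2\ell+d-1}(n-\ell)!\,\Gamma(\ell+d/2)^2}\bigg)^{1/2},
\]
except that $C_{0,0}=\pi^{-1/2}$ when $d=1$. The \emph{Matérn--Fock functions}
\begin{equation}\label{eq:MF}
\psi_{n,\ell,k}(x)=2\sqrt c\,P_{\ell,k}(x)\sum_{p=0}^{n-\ell}\frac{g_{n,\ell,p}}{\Gamma(\ell+p+\frac{d+s}2)}\,|x|^{s/2+p}\K_{s/2+p}(|x|),\qquad 0\le\ell\le n,
\end{equation}
are an orthonormal basis of the RKHS of $r_\alpha$. If $\alpha<d/2$, the expansion is Mercer, with weight and eigenvalues
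\begin{equation}\label{eq:mu}
w(x)=|x|^{-s}\qquad\text{and}\qquad\mu_n=c\,\frac{\Gamma(n+\frac{d-s}2)}{\Gamma(n+\frac{d+s}2)} .
\end{equation}
The multiplicity of $\mu_n$ is the dimension $D_n$ of the spherical harmonics of degree $n$ on $\Sp^d$. For example, $e^{-|x-y|}$ on $\R^3$ with weight $|x|^{-2}$ has eigenvalues $8\pi/((2n+1)(2n+3))$ with multiplicities $(n+1)^2$. Proposition~\ref{prop:large} gives the orthogonality relations for $\alpha\ge d/2$.

\subsection{Cauchy kernel}

Let $r(t,u)=1/(1+(t-u)^2)$ on $\R$, and fix $a>0$. Let $z_0<z_1<\cdots$ be the positive zeros of $\J_{2a}'\J_{2a}$, where $\J_{2a}$ is the Bessel function of the first kind. Put $b_p=p+a+1$ and $C_m=[\J_{2a}'(z_m)^2+(1-4a^2/z_m^2)\J_{2a}(z_m)^2]^{1/2}$. The \emph{Cauchy--Bessel functions}
\begin{equation}\label{eq:CB}
\psi_m(t)=\frac1{C_m}\sum_{p=0}^\infty\frac{(-1)^p(z_m/2)^{2p+2a}}{p!\,\Gamma(p+2a+1)\,(b_p^2+t^2)}\times\begin{cases}b_p&\text{for even }m,\\ t&\text{for odd }m\end{cases}
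\end{equation}
give a Mercer expansion for the probability density $w_a(t)=a/(\pi(a^2+t^2))$, with $\mu_m=4a/z_m^2$.

\subsection{Gaussian kernels}

With the symmetric square root, the tensor-product Hermite functions give a Mercer expansion exactly for the kernels with
\begin{equation}\label{eq:gauss}
\Phi(x)=C\exp\bigg(-\sum_{j=1}^d\frac{x_j^2}{4\lambda_j}\bigg),\qquad C>0,\quad 0<\lambda_j<1 .
\end{equation}

\section{Expansions of Matérn kernels}

Put $q(\omega)=2/(1+|\omega|^2)$. For every $\gamma>0$ the function $q^\gamma$ is the Fourier transform of the integrable function~\cite{AS}
\begin{equation}\label{eq:bessel}
\frac2{(2\pi)^{d/2}\Gamma(\gamma)}\,|x|^{\gamma-d/2}\K_{\gamma-d/2}(|x|).
\end{equation}
Thus $r_\alpha$ has $\hat\Phi=cq^s$. We use the symmetric square root $\hat h=\sqrt c\,q^{s/2}$.

\subsection{Fock functions}

The inverse stereographic projection $\xi(\omega)=(q\omega,q-1)$ maps $\R^d$ onto $\Sp^d$ minus a point. It is conformal with factor $q$, so surface measure is $\mathrm d\sigma=q^d\dd\omega$. For $m=(n,\ell,k)$ let
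\[
Y_m(\xi)=P_{\ell,k}(\xi_1,\dots,\xi_d)\sum_{p=0}^{n-\ell}g_{n,\ell,p}(1+\xi_{d+1})^p .
\]
Up to sign, the sum is the hypergeometric form of the orthonormal Jacobi polynomial of degree $n-\ell$ for the weight $(1-\xi_{d+1}^2)^{\ell+d/2-1}$. Hence the $Y_m$ are the standard orthonormal basis of spherical harmonics on $\Sp^d$~\cite[Chapter~1]{DX}, and $-\Delta_{\Sp}Y_m=n(n+d-1)Y_m$. By a change of variables, the \emph{Fock functions} defined by
\[
\hat\varphi_m(\omega)=(2\pi)^{d/2}(-i)^\ell\,q(\omega)^{d/2}\,Y_m(\xi(\omega))
\]
are an orthonormal basis of $\LL(\R^d)$. They do not depend on $\alpha$. We write $0$ for the index $(0,0,1)$.

\subsection{Matérn--Fock functions}

\begin{proposition}[Closed form]
For all $\alpha>0$ and $d\ge1$, the functions $h*\varphi_m$ are given by \eqref{eq:MF}. They are therefore an orthonormal basis of the RKHS of $r_\alpha$.
\end{proposition}

\begin{proof}
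By homogeneity of $P_{\ell,k}$,
\[
\hat h\hat\varphi_m=(2\pi)^{d/2}\sqrt c\,P_{\ell,k}(-i\omega)\sum_{p=0}^{n-\ell}g_{n,\ell,p}\,q^{\ell+p+(d+s)/2}.
\]
The multiplier $P_{\ell,k}(-i\omega)$ acts as $P_{\ell,k}(-\partial)$. On a function of $t=|x|$ this operator equals $P_{\ell,k}(x)(-t^{-1}\partial_t)^\ell$, because $P_{\ell,k}$ is harmonic (Hobson's formula). Now apply \eqref{eq:bessel} and $-t^{-1}\partial_t(t^\gamma\K_\gamma)=t^{\gamma-1}\K_{\gamma-1}$. The formula extends to $x=0$ by continuity.
\end{proof}

\subsection{The Mercer property}

\begin{theorem}[Matérn characterisation]\label{thm:matern}
Let $r$ be any kernel with an almost everywhere positive spectral density, let $\hat h=\hat\Phi^{1/2}$, and let $\varphi_m$ be the Fock functions. The resulting expansion is Mercer for some measure if and only if $r$ is a positive multiple of $r_\alpha$ with $0<\alpha<d/2$. For $r=r_\alpha$, the weight and eigenvalues are those in \eqref{eq:mu}, up to a common positive factor.
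\end{theorem}

\begin{proof}
Suppose that the expansion is Mercer. Since $\partial_j\log q=-\xi_j$, the function $\partial_j\hat\varphi_0=-\frac d2\xi_j\hat\varphi_0$ is a multiple of $\hat\varphi_{1,1,j}$. Theorem~\ref{thm:rigid} gives $\partial_j\log\hat h=\frac d2\lambda_j\,\partial_j\log q$ with $|\lambda_j|<1$. Equality of mixed distributional derivatives forces $\lambda_1=\dots=\lambda_d$. So $\hat\Phi$ is a multiple of $q^s$ with $s=d\lambda_1<d$, and its integrability gives $s>d/2$.

Conversely, let $r=r_\alpha$ with $s<d$. Define a unitary map $U\colon\LL(\Sp^d)\to\HH$ by
\[
\widehat{UF}=(2\pi)^{d/2}\sqrt c\,q^{(d+s)/2}\,F\circ\xi .
\]
Then $\psi_m=(-i)^\ell UY_m$, and the unimodular factors do not affect \eqref{eq:criterion}. For $j,j'\le d$,
\[
\partial_j\xi_{j'}=(1+\xi_{d+1})\delta_{jj'}-\xi_j\xi_{j'},\qquad\partial_j\xi_{d+1}=-(1+\xi_{d+1})\xi_j .
\]
Thus $\partial_j$ corresponds to the vector field $\nabla_{\Sp}\xi_j\cdot\nabla_{\Sp}+L_j$, where $L_j=\xi_{d+1}\partial_{\xi_j}-\xi_j\partial_{\xi_{d+1}}$ generates a rotation. For $F\in C^1(\Sp^d)$ we obtain
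\[
x_j\,UF=U(iX_jF),\qquad X_j=L_j+\nabla_{\Sp}\xi_j\cdot\nabla_{\Sp}-\tfrac{d+s}2\,\xi_j .
\]
Every element of $\ZZ$ is $UF$ for a smooth $F$, and polynomials are dense in $C^1(\Sp^d)$. The basis is therefore regular.

Let $Y$ be a spherical harmonic of degree $n$, and write $\xi_jY=Y^++Y^-$ with $Y^\pm$ of degree $n\pm1$. The identity $2\nabla_{\Sp}\xi_j\cdot\nabla_{\Sp}Y=\Delta_{\Sp}(\xi_jY)-\xi_j\Delta_{\Sp}Y-Y\Delta_{\Sp}\xi_j$ gives $\nabla_{\Sp}\xi_j\cdot\nabla_{\Sp}Y=-nY^++(n+d-1)Y^-$. Hence
\[
X_jY=L_jY-\big(n+\tfrac{d+s}2\big)Y^++\big(n-1+\tfrac{d-s}2\big)Y^- .
\]
The operator $iL_j$ is symmetric and preserves the degree, and multiplication by $\xi_j$ is symmetric. For eigenvalues that depend only on $n$, condition \eqref{eq:criterion} thus reduces to
\[
\big(n+\tfrac{d+s}2\big)\mu_{n+1}=\big(n+\tfrac{d-s}2\big)\mu_n .
\]
The sequence in \eqref{eq:mu} is a positive decreasing solution, so the expansion is Mercer.

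Let $\nu$ be any measure for which it is Mercer. The transform $\hat\psi_0$ is a multiple of $q^{(d+s)/2}$, and $\hat\psi_0/\hat\Phi$ is the same multiple of $c^{-1}q^{(d-s)/2}$. By \eqref{eq:weight} and \eqref{eq:bessel},
\[
\frac{|x|^{s/2}\K_{s/2}(|x|)}{\Gamma(\frac{d+s}2)}\dd\nu(x)=\frac{\mu_0}c\,\frac{|x|^{-s/2}\K_{-s/2}(|x|)}{\Gamma(\frac{d-s}2)}\dd x .
\]
The factor on the left is positive, also at the origin, and $\K_{-s/2}=\K_{s/2}$. So $\nu$ is a multiple of $|x|^{-s}\dd x$. The multiple is one when $\mu_0$ has the value in \eqref{eq:mu}.
\end{proof}

\subsection{Orders $\alpha\ge d/2$}

Put $\kappa=(s-d)/2$. When $\kappa\ge0$ the weight $w$ is not integrable at the origin, but formula \eqref{eq:mu} persists. The \emph{finite part} of an integral is the limit of the integral over $|x|>\varepsilon$ as $\varepsilon\to0$, after negative powers of $\varepsilon$ are discarded.

\begin{proposition}[Matérn--Fock orthogonality]\label{prop:large}
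Let $\kappa\ge0$, $m=(n,\ell,k)$ and $m'=(n',\ell',k')$. The relation
\begin{equation}\label{eq:orth}
\int_{\R^d}\psi_m(x)\psi_{m'}(x)|x|^{-s}\dd x=\mu_n\delta_{mm'}
\end{equation}
holds in the following senses.
\begin{enumerate}
\item[(a)] If $\kappa\notin\N_0$, it holds for all $m,m'$ as a finite part. The integral converges absolutely when $\ell,\ell'>\kappa$.
\item[(b)] If $\kappa\in\N_0$, it holds with absolute convergence whenever $n,n'>\kappa$. Thus all but finitely many basis functions are orthogonal for $w$, and the expansion is almost Mercer in the sense of~\cite{TK}.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\psi_m(x)=\sqrt c\,P_{\ell,k}(x)u_m(|x|)$. Integration over spheres reduces the claims to the case $(\ell,k)=(\ell',k')$, with absolute convergence in the other cases following from the Cauchy--Schwarz inequality. We therefore study
\[
Q(s)=\int_0^\infty u_m(t)u_{m'}(t)\,t^{2\ell+d-1-s}\dd t .
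\]
By \eqref{eq:MF}, $u_m(t)$ is holomorphic in $s$ for $\operatorname{Re}s>0$ and decays exponentially in $t$, locally uniformly in $s$. Expand $e^{-t^2/(4\tau)}$ in
\[
t^\gamma\K_\gamma(t)=2^{\gamma-1}\int_0^\infty\tau^{\gamma-1}e^{-\tau-t^2/(4\tau)}\dd\tau ,
\]
using $|e^{-y}-\sum_{2b<\theta}(-y)^b/b!|\le Cy^{\theta/2}$ for $y>0$. For $0<\theta<\operatorname{Re}s$ this gives $u_m(t)=\sum_{2b<\theta}u_{m,b}(s)t^{2b}+O(t^\theta)$, locally uniformly in $s$, where
\begin{equation}\label{eq:taylor}
u_{m,b}(s)=\frac{(-1)^b2^{s/2}C_{n,\ell}}{4^b\,b!}\sum_{p=0}^{n-\ell}(-1)^p\binom{n-\ell}p\frac{\Gamma(\frac s2-b+p)}{(\ell+\frac d2)_p}\cdot\frac{(n+\ell+d-1)_p}{\Gamma(\ell+\frac{d+s}2+p)} .
\end{equation}
Subtracting the Taylor terms on $(0,1)$ shows that, in the strip $\theta<\operatorname{Re}s<\theta+2\ell+d$, the finite part of $Q(s)$ is a holomorphic function plus
\begin{equation}\label{eq:poles}
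\sum_{2b+2b'<\theta}\frac{u_{m,b}(s)\,u_{m',b'}(s)}{2(\ell+b+b')+d-s}.
\end{equation}
These expressions agree on overlapping strips and define a meromorphic function on $\operatorname{Re}s>0$. By Theorem~\ref{thm:matern} it equals $\delta_{mm'}\Gamma(n+\frac{d-s}2)/\Gamma(n+\frac{d+s}2)$ for $d/2<s<d$, and hence everywhere. This proves~(a), since $u_m$ is bounded.

Now let $s_0=d+2\kappa$ with $\kappa\in\N_0$, and let $n,n'>\kappa$. Suppose that $0\le b\le\kappa-\ell$. At $s=s_0$ the two quotients in the sum \eqref{eq:taylor} are polynomials in $p$ of degrees $\kappa-\ell-b$ and $n-1-\kappa$. Their product has degree less than $n-\ell$, so the alternating binomial sum vanishes. Thus $u_{m,b}(s_0)=u_{m',b}(s_0)=0$. Choose $\theta$ so that the strip contains $s_0$. Each term of \eqref{eq:poles} with $\ell+b+b'\le\kappa$ then has a double zero in its numerator and at most a simple zero in its denominator, so it tends to zero as $s\to s_0$. All other Taylor terms are integrable at $s_0$. Hence $Q(s_0)$ converges absolutely and equals the value of the meromorphic function there. This proves~(b).
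\end{proof}

\subsection{Truncation error}

Let $r_{\alpha,N}$ be the sum of the terms of \eqref{eq:expansion} with $n<N$. The number of these terms is of order $N^d$. Put $e_N(x)=1-r_{\alpha,N}(x,x)$. By the Cauchy--Schwarz inequality,
\[
|r_\alpha(x,y)-r_{\alpha,N}(x,y)|^2\le e_N(x)\,e_N(y).
\]

\begin{proposition}[Matérn truncation]\label{prop:trunc}
Let $\alpha>0$ and $d\ge1$.
\begin{enumerate}
\item[(a)] There is $C=C(\alpha,d)$ such that $e_N(x)\le C\,(|x|/N+N^{-2})^\alpha$ for all $x\in\R^d$ and $N\ge1$.
\item[(b)] For fixed $x\ne0$ and $N\to\infty$,
\[
e_N(x)\sim\frac{\Gamma(\alpha+d/2)}{\Gamma(\alpha+1)\Gamma(d/2)}\bigg(\frac{|x|}{2N}\bigg)^\alpha .
\]
\item[(c)] There is $C'=C'(\alpha,d)>0$ such that any orthonormal $f_1,\dots,f_M$ in the RKHS satisfy
\[
\sup_{x\in\R^d}\,(1+|x|)^{-\alpha}\bigg(1-\sum_{m=1}^M|f_m(x)|^2\bigg)\ge C'M^{-\alpha/d}.
\]
By (a), the Matérn--Fock expansion attains this order.
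\item[(d)] If $\kappa<0$, or if $\kappa\in\N_0$ and $N>\kappa$, then
\[
\|r_\alpha-r_{\alpha,N}\|^2_{\LL(w\otimes w)}=\sum_{n\ge N}D_n\mu_n^2\sim\frac{c^2}{\alpha\,(d-1)!}\,N^{-2\alpha}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
In (a) and (b), norms are those of $\LL(\Sp^d)$. Regard $F_x=(2\pi)^{-d/2}\sqrt c\,q^\kappa e^{i\omega\cdot x}$ as a function on $\Sp^d$. Fourier inversion gives $\psi_m(x)=(-i)^\ell\int Y_mF_x\dd\sigma$. Hence $e_N(x)=\|\Pi_NF_x\|^2$, where $\Pi_N$ projects onto the harmonics of degree at least $N$. With $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$,
\[
|F_x|^2\dd\sigma=c_0\langle\omega\rangle^{-2s}\dd\omega,\qquad c_0=\frac{\Gamma(s)}{\pi^{d/2}\Gamma(\alpha)}.
\]

In stereographic coordinates $\Delta_{\Sp}=q^{-2}(\Delta-(d-2)q\,\omega\cdot\nabla)$. Say that $v(\omega)$ has order $b$ if $|\partial^\gamma v|\le C_\gamma\langle\omega\rangle^{b-|\gamma|}$ for all multi-indices $\gamma$. For such $v$, induction on $p$ gives
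\[
(-\Delta_{\Sp})^p(ve^{i\omega\cdot x})=e^{i\omega\cdot x}\bigg((|x|/q)^{2p}v+\sum_{|\gamma|<2p}x^\gamma v_\gamma\bigg),
\]
where $v_\gamma$ is independent of $x$, has order $b+2p+|\gamma|$, and vanishes outside the support of $v$. For $\chi\in C_c^\infty(\R^d)$ put $\chi_R=\chi(\cdot/R)$. The functions $\chi_Rq^\kappa$ have order $-2\kappa$ uniformly in $R\ge1$. Consequently
\begin{equation}\label{eq:symbol}
\big|\big((-\Delta_{\Sp})^p-(|x|/q)^{2p}\big)(\chi_RF_x)\big|\le C\langle\omega\rangle\big(\langle\omega\rangle+|x|\langle\omega\rangle^2\big)^{2p-1}|F_x|\,\mathbf 1_{\operatorname{supp}\chi_R},
\end{equation}
with $C$ independent of $x$ and $R$.

(a) Fix $\chi$ with $0\le\chi\le1$, equal to one for $|\omega|\le1$ and to zero for $|\omega|\ge2$. Fix an integer $p>\alpha$. Since $-\Delta_{\Sp}\ge N^2$ on the range of $\Pi_N$, inequality \eqref{eq:symbol} and direct integration give
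\begin{equation}\label{eq:split}
\|\Pi_N(\chi_RF_x)\|\le CR^{-\alpha}\bigg(\frac{R+|x|R^2}N\bigg)^{2p},\qquad\|(1-\chi_R)F_x\|\le CR^{-\alpha}.
\end{equation}
Take $R=(|x|/N+N^{-2})^{-1/2}$ if this is at least one, and note that $R+|x|R^2\le2N$. Otherwise use $e_N\le1$.

(b) For small $\varepsilon>0$ put $\zeta(\eta)=\chi(\varepsilon\eta)-\chi(\eta/\varepsilon)$ and $G_N=N^{\alpha/2}\zeta(\omega/\sqrt N)F_x$. Using \eqref{eq:split} with $R=\varepsilon\sqrt N$ and $R=\sqrt N/\varepsilon$, we get
\begin{equation}\label{eq:cut}
\limsup_{N\to\infty}\|\Pi_N(N^{\alpha/2}F_x-G_N)\|\le C_x(\varepsilon^{4p-\alpha}+\varepsilon^\alpha).
\end{equation}
Let $\tau_N$ be the spectral measure of $-\Delta_{\Sp}/N^2$ for the vector $G_N$. Apply \eqref{eq:symbol} with the cut-off $\zeta$ and $R=\sqrt N$, and substitute $\omega=\sqrt N\eta$. The right side of \eqref{eq:symbol} contributes $O(N^{-1/2})$ to each moment of $\tau_N$. So for every $b\in\N_0$,
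\[
\int t^b\dd\tau_N(t)\longrightarrow c_0\int\big(|x||\eta|^2/2\big)^{2b}\zeta(\eta)^2|\eta|^{-2s}\dd\eta .
\]
The limits are the moments of a compactly supported measure without atoms. By the method of moments, $\tau_N$ converges weakly to this measure. Therefore
\[
\|\Pi_NG_N\|^2=\tau_N\big([1+(d-1)/N,\infty)\big)\longrightarrow c_0\int_{|x||\eta|^2\ge2}\zeta(\eta)^2|\eta|^{-2s}\dd\eta .
\]
Let $\varepsilon\to0$ and use \eqref{eq:cut}. This gives $N^\alpha e_N(x)\to c_0\int_{|x||\eta|^2\ge2}|\eta|^{-2s}\dd\eta$, which is the stated asymptotic.

(c) Choose $L$ so large that $\sum_{z\in L\mathbb Z^d\setminus\{0\}}\Phi(z)\le1/2$. Take $2M$ points of $L\mathbb Z^d$ within distance $O(M^{1/d})$ of the origin. Their kernel matrix is at least half the identity. The matrix of the remainder $r_\alpha-\sum_mf_m^*\otimes f_m$ is positive-semidefinite and differs from the kernel matrix by a matrix of rank at most $M$. Its trace is therefore at least $M/2$, so one of its diagonal entries is at least $1/4$.

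(d) The products $\psi_m\otimes\psi_m$ with $n\ge N$ are orthogonal in $\LL(w\otimes w)$ and have norms $\mu_n$. It remains to use $D_n\sim2n^{d-1}/(d-1)!$ and $\mu_n\sim cn^{-s}$.
\end{proof}

The optimality in (c) concerns all of $\R^d$. On a fixed cube, bases adapted to the cube reach the faster rate $M^{-2\alpha/d}$, by the power function estimates in~\cite[Chapter~11]{Wendland}.

\section{Expansions of the Cauchy kernel}

Here $d=1$, $\Phi(t)=1/(1+t^2)$, $\hat\Phi(\omega)=\pi e^{-|\omega|}$ and $\hat h=\hat\Phi^{1/2}$.

\subsection{The Cauchy--Laguerre functions have no weight}

The complex basis in~\cite[Section~4]{TK} contains the functions $f_m(t)=-2^{-1/2}(it)^m/(it-1)^{m+1}$ for $m\in\N_0$. The real basis consists of $\sqrt2\operatorname{Re}f_m$ and $\sqrt2\operatorname{Im}f_m$. The weight asked for in~\cite[Section~6]{TK} does not exist.

\begin{proposition}[Non-existence of a weight]
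Let $\nu$ be a positive measure with $\nu(\R\setminus\{0\})>0$. Neither basis is an orthogonal system in $\LL(\nu)$, even after finitely many functions are removed.
\end{proposition}

\begin{proof}
We have $f_{m+1}=zf_m$ with $z=it/(it-1)$, and $\operatorname{Re}z=|z|^2$. Hence
\[
\operatorname{Re}f_m\operatorname{Re}f_{m+1}+\operatorname{Im}f_m\operatorname{Im}f_{m+1}=\operatorname{Re}(f_m^*f_{m+1})=|f_{m+1}|^2 .
\]
Orthogonality of either system would give $\int|f_{m+1}|^2\dd\nu=0$ for large $m$. But $f_{m+1}$ vanishes only at the origin.
\end{proof}

\subsection{Expansion in Cauchy--Bessel functions}

A Mercer expansion can be found by fixing the weight $w_a$ and solving \eqref{eq:weight} for the basis. In the Fourier domain this is the eigenproblem of an exponential kernel with an exponential weight, whose solution by Bessel functions on a half-line is classical~\cite{Juncosa,KS}.

\begin{proposition}[Cauchy--Bessel expansion]
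For each $a>0$, the functions \eqref{eq:CB} are an orthonormal basis of the RKHS of the Cauchy kernel. The expansion is Mercer for $w_a$, with eigenvalues $\mu_m=4a/z_m^2$.
\end{proposition}

\begin{proof}
We use the following facts from~\cite[Chapters~XV and~XVIII]{Watson}. The zeros interlace, so that $\J_{2a}'(z_m)=0$ for even $m$ and $\J_{2a}(z_m)=0$ for odd $m$. The functions $\J_{2a}(z_my)$ with even $m$ form an orthogonal basis of $\LL((0,1),y\dd y)$, and so do those with odd $m$. Their squared norms are $C_m^2/2$.

Put $v_m(\omega)=\J_{2a}(z_me^{-|\omega|/2})$ for even $m$, and multiply this by $-i\operatorname{sign}\omega$ for odd $m$. Splitting into even and odd parts and substituting $y=e^{-|\omega|/2}$ shows that $\hat\varphi_m=\hat hv_m/C_m$ defines an orthonormal basis of $\LL(\R)$. By Theorem~\ref{thm:main}(a), $\hat\psi_m=\hat\Phi v_m/C_m$ defines an orthonormal basis of the RKHS. Inverting the power series of $\J_{2a}$ term by term gives \eqref{eq:CB}.

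The choice of $z_m$ makes $v_m$ continuously differentiable at the origin. Bessel's equation therefore gives
\[
a^2v_m-v_m''=\tfrac14z_m^2\,e^{-|\omega|}v_m
\]
on all of $\R$ in the sense of distributions. Since $v_m$ is bounded, it is the convolution of the right side with $e^{-a|\omega|}/(2a)$. As $\hat w_a=e^{-a|\omega|}$, this says that
\[
\widehat{w_a\psi_m}=\frac1{2\pi}\,\hat w_a*\hat\psi_m=\frac{4a}{z_m^2}\,\frac{\hat\psi_m}{\hat\Phi}.
\]
Plancherel's theorem now gives $\int\psi_{m'}\psi_mw_a\dd t=\mu_m\ip{\psi_{m'}}{\psi_m}_r=\mu_m\delta_{mm'}$.
\end{proof}

\section{Expansions of Gaussian kernels}

That Hermite functions lead to Mercer expansions of Gaussian kernels is known~\cite{Zhu,TK}. Theorem~\ref{thm:rigid} shows that they do so for no other kernel.

\begin{proposition}[Gaussian characterisation]
Let $\{\varphi_m\}_{m\in\N_0^d}$ be the tensor-product Hermite functions, with $\varphi_0$ a positive multiple of $e^{-|x|^2/2}$, and let $\hat h=\hat\Phi^{1/2}$. The expansion is Mercer for some measure if and only if $\Phi$ has the form \eqref{eq:gauss}. The eigenvalues are then proportional to $\prod_j((1-\lambda_j)/(1+\lambda_j))^{m_j}$.
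\end{proposition}

\begin{proof}
Each $\hat\varphi_m$ is a multiple of $\varphi_m$, and $\partial_j\hat\varphi_0=-\omega_j\hat\varphi_0$ is a multiple of $\hat\varphi_{\mathbf e_j}$, where $\mathbf e_j$ is the $j$th unit vector. If the expansion is Mercer, Theorem~\ref{thm:rigid} gives $\partial_j\log\hat h=-\lambda_j\omega_j$ with $|\lambda_j|<1$. Integrability of $\hat\Phi$ forces $\lambda_j>0$, and Fourier inversion gives \eqref{eq:gauss}.

Conversely, for this kernel the basis is regular, because the Hermite functions span a dense subspace of the Schwartz space. In terms of the lowering operator $a_j=(\omega_j+\partial_j)/\sqrt2$,
\[
\hat h^{-1}\partial_j\hat h=\partial_j-\lambda_j\omega_j=\big((1-\lambda_j)a_j-(1+\lambda_j)a_j^*\big)/\sqrt2
\]
as operators. So \eqref{eq:criterion} reads $(1+\lambda_j)\mu_{m+\mathbf e_j}=(1-\lambda_j)\mu_m$, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

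\section{Conclusion}

For regular bases, the Mercer property of the construction of Tronarp and Karvonen is decided by the linear system \eqref{eq:criterion}, whose solution also yields the weight. The symmetric square root and the Fock functions expand every Matérn kernel on $\R^d$ in closed form. These expansions are Mercer exactly when $\alpha<d/2$, and almost Mercer when $\alpha-d/2\in2\N_0$. For the remaining orders, the orthogonality of the functions with $\ell\le\kappa$ is established only in the finite-part sense. Whether another basis gives a closed-form Mercer expansion on $\R^d$ for every $\alpha\ge d/2$ is not settled here.

\end{document}
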